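# Universality of Networked Policy Gradient Play in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked policy gradient play, each agent's policy depends on the parameters of all agents. Each agent ascends its own value with stochastic gradients and tracks the others' parameters by consensus. The existing guarantee is convergence to a stationary point when the parametrized game has a potential. We show that the choice of policy class alone can make this algorithm reach essentially any solution concept. Fix a measurable rule that assigns a policy profile to each finite Markov game and does not depend on the origins or the common unit of the utilities. Fix also a prior under which rewards have a density, and $\epsilon>0$. For every game size other than one-state $2\times2$, we construct one class of networked policies, with bounded and Lipschitz score functions, that works for all games outside a set of prior probability $\epsilon$. In each of these games, the unmodified algorithm almost surely ends within $\epsilon$ of the assigned profile. This holds from every initialization, for all Robbins–Monro step sizes, and over time-varying networks. In particular, selfish gradient learners can approach the welfare-maximizing Nash equilibrium of a general-sum Markov game, whether pure or mixed, without payments or added exploration. The theorem fails for independent policies, and it fails for identical-interest games.

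## I. Introduction

Markov games model agents that pursue their own rewards in a shared dynamic environment. Policy gradient play, in which every agent follows a stochastic gradient of its own value, is among the simplest ways to learn in them. Its global guarantees rely on special structure, such as a potential or zero-sum rewards. In general-sum games it can cycle, and when it converges the initialization can decide which equilibrium it finds.

Aydın and Eksin [1] let each agent's policy depend on the parameters of the other agents, which are estimated over a communication network. They prove almost sure convergence to stationarity, assuming that the parametrized game has a potential. Their experiments suggest something that this theorem does not address: networked policies reach better outcomes than independent ones. Yet both kinds of policies describe product distributions over actions. This raises the question of what the coupling does to learning. *If the learning rule is fixed and only the coupling can be designed, which outcomes can selfish learners be made to reach in an unknown game?*

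In this paper, we show that the answer is essentially all of them (Theorem 1). The designer chooses a solution concept and builds a policy class without seeing the game. The agents then run the algorithm of [1]. In all but an arbitrarily small fraction of games, their policies almost surely enter a small neighborhood of the chosen solution and stay there. One admissible choice is the welfare-maximizing Nash equilibrium (Corollary 1). The agents approach it even if they start near an inferior strict equilibrium.

The mechanism is disagreement. Under coupling, an agent's parameters can move the whole policy profile, in any direction that benefits that agent. If two agents have linearly independent gradients, sums of such moves point in every direction. The proof turns this observation into a policy class in four steps. First, we confine the policies to a thin tube that passes near every profile and on which two agents disagree (Lemma 2). Second, we show that small oscillations in a parametrization act as state-dependent learning rates (Lemma 3). Third, we use these rates to drive the policies to a set point from any initial condition (Lemmas 4 and 5). Last, we make the set point identify the solution from the agents' own gradients (Lemma 6).

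### A. Related Literature and Contributions

Policy gradient methods converge in Markov potential games [2], [3], in zero-sum games with suitable time scales [4], and locally near certain equilibria of general games [5]. They can fail to converge in general-sum games [6]. There are also impossibility theorems for uncoupled dynamics [7], for algorithms that stop only at critical points and avoid strict maxima [8], and for dynamics on the strategy space [9]. Our dynamics fall outside these theorems: they are coupled, they have hidden parameters that never come to rest, and their guarantee is approximate.

Positive results for general games change the learning rule. They use randomized testing [10], auxiliary filters [11], or updates constructed from the game's payoffs [12], [13]. The same is true of equilibrium selection. Trial-and-error learning makes efficient pure equilibria stochastically stable [14], and [15] extends such rules to finite-horizon stochastic games. Signaling protocols for learning optimal equilibria are developed in [16], [17]. Work on steering leaves the learners unchanged, but adds a mediator who pays them [18], [19]. We keep both the learning rule and the rewards fixed.

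The closest results in spirit show that gradient descent on a designed neural network, from a designed initialization, can emulate other learning algorithms [20], [21]. They concern a single objective. In that setting a guarantee for every initialization and step-size sequence is impossible (Proposition 1).

Several ideas in our proof have precedents. That disagreement lets an agenda setter reach any outcome is the theme of the voting theorems of McKelvey [22] and Schofield [23]. Reparametrization is known to simulate mirror descent [24]. Small oscillations are known to change metrics [25] and to slow gradient flows [26]. Our treatment of an unknown sign is related to Nussbaum gains [27], and our comparison of reference games to supervisory control [28]. We pass to continuous time by the usual method of perturbed solutions [29].

Our contributions are as follows.

1) *Universality:* We prove that networked policy gradient play approximately implements every solution concept of the kind described in the abstract (Theorem 1). The guarantee is almost sure, concerns the last iterate, and holds from every initialization. It needs no potential.

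2) *Equilibrium Selection:* We obtain approximate convergence to the best stationary Nash equilibrium in almost every general-sum Markov game (Corollary 1). To our knowledge, no such guarantee was known for unmodified selfish gradient play under any parametrization.

3) *The Role of Coupling and Disagreement:* We show that the theorem becomes false if either is removed (Proposition 1).

## II. Solution Concepts in Markov Games

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $e_k$ for coordinate vectors, and $\odot$ for the entrywise product. We set $\langle v\rangle=\sqrt{1+\|v\|^2}$ and $(c)_+=\max\{c,0\}$. The function $\tanh$ acts entrywise. A map is *regular* if it is smooth and its first and second derivatives are bounded.

### B. Markov Games, Targets and Priors

Fix agents $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, a finite state set $\mathcal S$, and finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$. Fix a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support. We assume throughout that
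$$d:=|\mathcal S|\sum_{i\in\mathcal N}(|\mathcal A_i|-1)\ge3,$$
which excludes only one-state $2\times2$ games.

A game $\Gamma$ consists of a transition kernel and real rewards $r_i(s,a)$. We view it as a point of a Euclidean space. The utility of agent $i$ under a stationary policy profile $\Pi=(\pi_1,\dots,\pi_N)$ is
$$u_i^\Gamma(\Pi)=\mathbb E_{\Pi,\,s_0\sim\rho}\Big[\sum_{t=0}^\infty\gamma^t r_i(s_t,a_t)\Big].\tag{1}$$
It is a rational function of $(\Gamma,\Pi)$ with no poles on its domain. The *Nash gap* of $\Pi$ is the largest gain available to one agent by changing its policy. Nash equilibria are the profiles with zero gap. They exist by [30] and form a compact set.

Two games are *equivalent* if $u_i^{\Gamma'}=c\,u_i^\Gamma+b_i$ for all $i$, with constants $c>0$ and $b_i\in\mathbb R$.

**Definition 1 (Target).** A target is a Borel map $T$ from games to policy profiles that takes the same value on equivalent games.

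The invariance reflects what gradient play can detect. Additive constants do not change gradients, and a common rescaling of rewards is the same as a change of step size.

Let $\mathcal L$ be the linear space of reward perturbations that add $\sum_{n\in\mathcal N}f_{i,n}(s,a_n)$ to $r_i(s,a)$ for $i\in\{1,2\}$ and change nothing else.

**Definition 2 (Diffuse Prior).** A Borel probability measure $\mu$ on games is diffuse if $\mu(B)=0$ for every Borel set $B$ such that $\{f\in\mathcal L:\Gamma+f\in B\}$ is Lebesgue null for all $\Gamma$.

By Fubini's theorem, a prior is diffuse if the rewards have a density given the transition kernel. It suffices to have a density on a linear space of rewards that contains $\mathcal L$, such as the space of one-state exact potential games. Any prior becomes diffuse after adding an arbitrarily small independent perturbation with a density on $\mathcal L$.

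## III. Policy Gradient Play with Networked Agents

### A. Coupled Policies and Gradient Updates

For each agent and state, fix a reference action with logit zero. The remaining logits form a vector $x\in\mathbb R^d$. We write $\Pi(x)=(\pi_{1,x},\dots,\pi_{N,x})$ for the softmax profile and abbreviate $u_i^\Gamma(\Pi(x))$ to $u_i^\Gamma(x)$. This function is real analytic in $x$. Each of its derivatives is continuous in $(\Gamma,x)$ and is bounded when $\Gamma$ ranges over a compact set.

**Definition 3 (Policy Class).** A networked policy class is a regular map $X:\mathbb R^M\to\mathbb R^d$, together with a partition $\theta=(\theta_1,\dots,\theta_N)$ of its arguments among the agents. Agent $i$'s policy is $\pi_{i,X(\theta)}$. The class is *independent* if each agent's logits depend only on its own parameters.

The score functions of such a class are bounded and Lipschitz, so the regularity assumption on policies in [1] holds.

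At iteration $t$, agent $i$ holds a belief $\hat\theta^i_t\in\mathbb R^M$ whose $i$th block equals $\theta_{i,t}$, and it plays $\pi_{i,X(\hat\theta^i_t)}$. We call the resulting profile $\Pi_t$. The agents use the episodic estimator of [1], [31]. They draw independent horizons with $\mathbb P(\mathcal T_1\ge k)=\gamma^k$ and $\mathbb P(\mathcal T_2\ge k)=\gamma^{k/2}$, and play $\Pi_t$ from $s_0\sim\rho$. Agent $i$ forms $\hat R_i=\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_i(s_{\mathcal T_1+k},a_{\mathcal T_1+k})$ and updates
$$\theta_{i,t+1}=\theta_{i,t}+\alpha_t\,D_{\theta_i}X(\hat\theta^i_t)^\top\hat g_{i,t},\tag{2}$$
$$\hat g_{i,t}=\frac{\hat R_i}{1-\gamma}\sum_{n\in\mathcal N}\nabla_x\log\pi_{n,x}(a_{n,\mathcal T_1}\mid s_{\mathcal T_1})\Big|_{x=X(\hat\theta^i_t)}.\tag{3}$$
This is the update of [1], written with the chain rule. The advantage and temporal-difference versions of $\hat R_i$ in [1] may be used instead.

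**Assumption 1.** The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

### B. Beliefs and Consensus

Let $\mathcal N_{i,t}$ be the set of agents from which $i$ receives messages at iteration $t$. For $j\ne i$,
$$\hat\theta^i_{j,t+1}=\sum_{l\in\mathcal N_{i,t}\cup\{i\}}w^i_{jl,t}\,\hat\theta^l_{j,t}.\tag{4}$$

**Assumption 2.** The weights in (4) sum to one and are at least $w_{\min}>0$. For some $T_{\mathcal G}$, the union of any $T_{\mathcal G}$ consecutive communication graphs is strongly connected.

A *run* is the process (2)–(4) with any fixed initial parameters and beliefs, and any step sizes and network satisfying Assumptions 1 and 2. Let $\mathcal F_t$ be the history before the episode of iteration $t$, and let $E_t=\max_i\|\hat\theta^i_t-\theta_t\|$. The next lemma collects facts that are essentially in [1].

**Lemma 1.** For every game, class and network there are constants $C$ and $\upsilon\in(0,1)$ such that
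$$\|\hat g_{i,t}\|\le C,\qquad\big\|\mathbb E[\hat g_{i,t}\mid\mathcal F_t]-\nabla u_i^\Gamma(X(\theta_t))\big\|\le CE_t,$$
$$\|\Pi_t-\Pi(X(\theta_t))\|_\infty\le CE_t,\qquad E_t\le C\upsilon^tE_0+C\sum_{k<t}\upsilon^{t-k}\alpha_k.$$
In particular, $E_t$ is bounded by a deterministic sequence that tends to zero.

See Appendix A for the proof.

## IV. Universality of Networked Policy Gradient Play

**Definition 4 (Implementation).** A class *$\epsilon$-implements* $T$ under $\mu$ if there is a compact set of games $K$ with $\mu(K)\ge1-\epsilon$ such that, for every $\Gamma\in K$ and every run,
$$\limsup_{t\to\infty}\|\Pi_t-T(\Gamma)\|_\infty\le\epsilon\quad\text{almost surely.}$$

The class is chosen before the game, the initialization, the step sizes and the network. We now state our main result.

**Theorem 1.** For every diffuse prior $\mu$, every target $T$ and every $\epsilon\in(0,1)$, there is a networked policy class that $\epsilon$-implements $T$ under $\mu$.

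The proof is in Appendix D. Taking $T$ to be an optimal equilibrium gives a statement that involves no prior.

**Corollary 1.** There is a sequence of networked classes $X^1,X^2,\dots$, depending only on $\mathcal S$, the action sets, $\gamma$ and $\rho$, with the following property. For Lebesgue almost every game, there is a Nash equilibrium $\Pi^\star$ that maximizes $\sum_iu_i$ among all stationary Nash equilibria, such that for all large $n$ every run with $X^n$ satisfies
$$\limsup_{t\to\infty}\|\Pi_t-\Pi^\star\|_\infty\le2^{-n}\quad\text{almost surely.}$$
The limiting Nash gap and the limiting welfare loss relative to $\Pi^\star$ are therefore $O(2^{-n})$.

See Appendix E for the proof.

**Remark 1.** The target need not be an equilibrium. It can maximize welfare over all profiles, so that selfish learners cooperate in a social dilemma. It can also minimize welfare, so ascending one's own value is no protection against the designer of a shared policy class. Under a diffuse prior on potential games, the target can be a global maximizer of the potential.

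Both the coupling and a condition on the prior are needed.

**Proposition 1.** Consider one-state games with $N\ge3$ agents and two actions each. Let $T$ be any target that always selects a Nash equilibrium. For all sufficiently small $\epsilon$:

(i) no independent class $\epsilon$-implements $T$ under the standard Gaussian prior on rewards;

(ii) no networked class $\epsilon$-implements $T$ under the standard Gaussian prior on a reward common to all agents.

See Appendix F for the proof.

**Remark 2.** Theorem 1 is an existence result, like a universal approximation theorem. We do not bound the number of parameters or the learning time, and finding optimal equilibria is NP-hard [32]. The parameters keep moving after the policies have settled. Thus, the equilibrium in Corollary 1 belongs to the Markov game, and is not a stationary point of the parametrized game.

### A. Key Intermediate Results

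The first lemma replaces the policy space by a tube on which agents 1 and 2 always disagree. Coordinates of $\mathbb R^{d+1}$ are indexed by $0,\dots,d$.

**Lemma 2 (A Tube of Disagreement).** Let $\mu,T,\epsilon$ be as in Theorem 1. There are a smooth submersion $\Psi:\mathbb R^{d+1}\to\mathbb R^d$, a compact set $K$ with $\mu(K)\ge1-\epsilon$, and a continuous map $z^\star:K\to\mathbb R^{d+1}$ with finite range that satisfy the following. Write $U_i^\Gamma=u_i^\Gamma\circ\Psi$. For all $\Gamma\in K$ and $\xi\in[-1,1]^{d+1}$:

(a) at most one of the numbers $\partial_kU_i^\Gamma(\xi)$, with $i\in\{1,2\}$ and $0\le k\le d$, is zero;

(b) $\nabla U_1^\Gamma(\xi)$ and $\nabla U_2^\Gamma(\xi)$ are linearly independent;

(c) $\|\Pi(\Psi(\tanh z^\star(\Gamma)))-T(\Gamma)\|_\infty\le\epsilon/2$, and $z^\star$ agrees on equivalent games in $K$.

See Appendix B for the proof.

The second lemma gives every scalar parameter its own learning rate, which may depend on the parameters of all agents. We call these rates *gates*. They are built into the policy class, and the update (2) is unchanged. In this lemma $k$ indexes scalar parameters, and $i(k)$ is the owner of parameter $k$.

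**Lemma 3 (Gates).** Let $Y:\mathbb R^M\to\mathbb R^d$ and $\lambda:\mathbb R^M\to(0,\infty)$ be smooth and bounded, with
$$\|DY\|+\|D^2Y\|+\|\nabla\lambda\|\le C\lambda\tag{5}$$
for some $C$. Let $h_1,\dots,h_M$ be regular functions on $\mathbb R^M$ with values in a compact subinterval of $(0,1)$. Define
$$F_k^\Gamma(\theta)=\frac{2h_k(\theta)}{\lambda(\theta)}\,\partial_k\big(u^\Gamma_{i(k)}\circ Y\big)(\theta).\tag{6}$$
For every compact set of games $K$ and every $\delta_0>0$, there is a class $X$ with the following property. For every $\Gamma\in K$ and every run, almost surely there are a Lipschitz curve $y(\tau)$ and times $\tau_t\uparrow\infty$ such that
$$\|\dot y-F^\Gamma(y)\|\le\delta_0\ \text{ for a.e. large }\tau,\qquad\|X(\theta_t)-Y(y(\tau_t))\|\le\delta_0\ \text{ for large }t.$$

See Appendix C for the proof.

### B. Construction of the Policy Class

Fix $\Psi$, $K$ and $z^\star$ from Lemma 2. We describe the position in the tube by $\tanh z$, with $z\in\mathbb R^{d+1}$, and set
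$$\lambda(z)=\sum_{k=0}^d\operatorname{sech}^2z_k,\qquad\omega_k(z)=\frac{\operatorname{sech}^2z_k}{\lambda(z)},\qquad g_i^\Gamma(z)=\omega(z)\odot\nabla U_i^\Gamma(\tanh z).$$
Thus $\lambda g_i^\Gamma$ is the gradient of $U_i^\Gamma(\tanh z)$. Let $g^\Gamma=(g_1^\Gamma,\dots,g_N^\Gamma)$. The functions $\omega$ and $g^\Gamma$ are bounded and regular. Some $\omega_k$ is always at least $1/(d+1)$, so Lemma 2(a) and compactness show that $\|g^\Gamma(z)\|$ is bounded away from zero on $K\times\mathbb R^{d+1}$.

A *channel* $j$ consists of an agent $i_j\in\{1,2\}$ and two coordinates $k<l$. Let $\mathcal J$ be the set of channels, one of which we label $1$. A channel has a plane $\mathcal V_j=\operatorname{span}(e_k,e_l)$ with unit vectors $n_j(\psi)=e_k\cos\psi+e_l\sin\psi$.

By Lemma 2(a), the projection of $\nabla U^\Gamma_{i_j}(\xi)$ onto $\mathcal V_j$ is nonzero. Write it as $\varrho_jn_j^\star$, where $n_j^\star$ is a unit vector and $0<\varrho_{\min}\le\varrho_j\le\varrho_{\max}$ on $K\times[-1,1]^{d+1}$. We evaluate these at $\xi=\tanh z$ and put $v_j=\omega\odot n_j^\star$. The projection of $g^\Gamma_{i_j}$ onto $\mathcal V_j$ is then $\varrho_jv_j$.

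The construction uses the following design data, which are chosen in Appendix D:

- a finite set $\mathcal C_j$ of unit vectors in each plane $\mathcal V_j$;
- reference games $\Gamma^1,\dots,\Gamma^L\in K$;
- a smooth $1$-periodic probing signal $q:\mathbb R\to\mathbb R^{d+1}$ with $\|q\|\le1$;
- constants $\Lambda\ge1$ and $\delta\in(0,1/4)$.

*Parameters.* There are three kinds.

1. *Compasses.* For each channel, agent $i_j$ owns a scalar $\theta^{\rm c}_j$. We write $\psi_j=\theta^{\rm c}_j/\delta$. The vector $n_j(\psi_j)$ will align with $\pm n_j^\star$.

2. *Valves.* For each channel and each $c\in\mathcal C_j$, agent $i_j$ owns a scalar $\theta^{\rm v}_{j,c}$, which moves $z$ along $c$.

3. *Registers.* There is a register $m_j$ for each channel and a register $\ell_a$ for each reference game $\Gamma^a$. For each register $o$, each agent $i\in\mathcal N$ and each coordinate $k$, agent $i$ owns two scalars $\theta^\pm_{o,i,k}$. The value of the register is $\delta^{-1}\sum_{i,k}(\theta^+_{o,i,k}+\theta^-_{o,i,k})$. The register $m_j$ will learn the sign of compass $j$, and $\ell_a$ will score how well $\Gamma^a$ explains the observed gradients.

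*Logits.* Define
$$z=\sum_{j}\sum_{c\in\mathcal C_j}\theta^{\rm v}_{j,c}\,c+\delta\sum_{o,i,k}\big(\theta^+_{o,i,k}-\theta^-_{o,i,k}\big)e_k,\qquad Y=\Psi\Big(\tanh z+\delta\lambda(z)\sum_jn_j(\psi_j)\Big).\tag{7}$$

*Set point.* Define
$$\bar p=\frac{\sum_ae^{\ell_a/\Lambda^2}z^\star(\Gamma^a)}{\sum_ae^{\ell_a/\Lambda^2}},\qquad p=\bar p+q(m_1/\Lambda),\qquad b=\frac{p-z}{\langle p-z\rangle}.\tag{8}$$
The vector $b$ is the direction in which we want $z$ to move.

*Gates.* Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Let $S$ be a smooth odd function that equals $1$ on $[1,\infty)$. Compass parameters have gate $1/2$. The valve $\theta^{\rm v}_{j,c}$ has gate
$$\delta+\tfrac12\,\chi\big(S(m_j)\,c^\top(\omega(z)\odot n_j(\psi_j))\big)\,\chi(c^\top b).\tag{9}$$
It opens when its owner is estimated to push along $c$ and that push leads toward $p$.

The parameters $\theta^\pm_{o,i,k}$ have gates $\frac12\pm\frac14B_{o,i,k}$. For $o=m_j$, the vector $B_o$ equals $n_j(\psi_j)$ in block $i_j$ and is zero elsewhere. For $o=\ell_a$, it equals $g^{\Gamma^a}(z)/\|g^{\Gamma^a}(z)\|$.

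All gates are regular and take values in $[\delta,3/4]$. The first two derivatives of $\tanh z$ and of $\lambda(z)$ are bounded by a multiple of $\lambda(z)$, and the argument of $\Psi$ in (7) is bounded. Hence (5) holds. **Our policy class $X$ is the one given by Lemma 3 with $\delta_0=\delta^2$.** It does not depend on the game being played.

### C. Tracking and Identification

We evaluate $z$, $\psi_j$, $m_j$ and $\ell_a$ along the curve $y$ of Lemma 3. The constants in $O(\delta)$ below may depend on the other design data. They do not depend on $\delta$, on $\Gamma\in K$, or on the run.

**Lemma 4 (Reduced Dynamics).** Let $\delta$ be sufficiently small. For every $\Gamma\in K$ and every run, almost surely there are signs $\sigma_j\in\{\pm1\}$ such that, with $\bar m_j=\sigma_jm_j$, for a.e. large $\tau$,
$$\dot z=\sum_j\varrho_j\sum_{c\in\mathcal C_j}\chi\big(S(\bar m_j)\,c^\top v_j\big)\,\chi(c^\top b)\,(c^\top v_j)\,c+O(\delta),\tag{10}$$
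$$\dot{\bar m}_j=\varrho_j\,v_j^\top n_j^\star+O(\delta),\tag{11}$$
$$\dot\ell_a=\frac{g^{\Gamma^a}(z)^\top g^\Gamma(z)}{\|g^{\Gamma^a}(z)\|}+O(\delta).\tag{12}$$
Moreover, $\|X(\theta_t)-\Psi(\tanh z(\tau_t))\|=O(\delta)$ for large $t$.

*Proof.* The last claim follows from (7) and Lemma 3.

By (7), the gradient of $u_i^\Gamma\circ Y$ with respect to $z$ is $\lambda(z)(g_i^\Gamma+O(\delta))$. Hence (6) gives
$$\dot\theta^\pm_{o,i,k}=\pm\delta\big(1\pm\tfrac12B_{o,i,k}\big)g^\Gamma_{i,k}+O(\delta^2).$$
Adding the two equations shows that register $o$ has derivative $B_o^\top g^\Gamma+O(\delta)$. This proves (12), and gives
$$\dot m_j=\varrho_j\,v_j^\top n_j(\psi_j)+O(\delta).\tag{13}$$
The registers contribute $O(\delta^2)$ to $\dot z$. Using (9) for the valves,
$$\dot z=\sum_j\varrho_j\sum_{c\in\mathcal C_j}\chi\big(S(m_j)\,c^\top(\omega\odot n_j(\psi_j))\big)\chi(c^\top b)(c^\top v_j)\,c+O(\delta).\tag{14}$$

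In particular, $\dot z=O(1)$. We may therefore write $n_j^\star=n_j(\psi_j^\star)$ along the curve, with a continuous angle satisfying $\dot\psi_j^\star=O(1)$. The derivative of the argument of $\Psi$ with respect to $\theta_j^{\rm c}$ is $\lambda(z)n_j'(\psi_j)$. Thus $\dot\theta_j^{\rm c}=\varrho_j\sin(\psi_j^\star-\psi_j)+O(\delta)$, and
$$\frac{d}{d\tau}(\psi_j-\psi_j^\star)=-\frac{\varrho_j}{\delta}\sin(\psi_j-\psi_j^\star)+O(1).$$

There is a constant $C$ such that, whenever $\psi_j-\psi_j^\star$ is at distance at least $C\delta$ from $\pi\mathbb Z$, it moves toward the nearest even multiple of $\pi$ at speed at least one. So it either stays forever within $C\delta$ of one odd multiple of $\pi$, or eventually stays within $C\delta$ of one even multiple. In both cases $n_j(\psi_j)=\sigma_jn_j^\star+O(\delta)$ for large $\tau$, with a fixed sign $\sigma_j$. Substituting this in (13) and (14), and using that $S$ is odd, gives (10) and (11). ∎

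The case $\sigma_j=-1$ is a compass that stays at its unstable position. The register $m_j$ corrects for it, so we need no assumption that the noise escapes unstable states.

Let $Q$ be the convex hull of $z^\star(K)$, and let $Z$ be its closed $2$-neighborhood. Note that $\bar p\in Q$, and that $p$ is within distance one of $Q$. Define
$$\omega_{\min}=\min_{z\in Z}\min_k\omega_k(z),\qquad c_1=\tfrac12\varrho_{\min}\omega_{\min},\qquad C_1=2\varrho_{\max}.$$
These constants do not depend on the design data. For small $\delta$, equations (11) and (12) bound the speeds of the registers by a constant that is also independent of the design data. Hence
$$\|\dot{\bar p}\|=O(\Lambda^{-2}),\qquad\|\dot p\|=O(\Lambda^{-1}),\tag{15}$$
with constants independent of $\Lambda$ and $\delta$.

**Lemma 5 (Tracking).** Fix $r\in(0,1]$, the probing signal and the reference games. There are sets $\mathcal C_j$ such that the following holds for all sufficiently large $\Lambda$ and then all sufficiently small $\delta$. Every curve in Lemma 4 satisfies, for a.e. large $\tau$,
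$$\|z-p\|\le r,\qquad c_1\le\dot{\bar m}_1\le C_1.$$

*Proof. Step 1: some valve can always make progress.* Let $\Omega$ be the closure of the set of tuples $(\Gamma,\tanh z,\omega(z),b)$ with $\Gamma\in K$, $\operatorname{dist}(p,Q)\le1$ and $\|z-p\|\ge r$. It is compact, $b\ne0$ on it, and $\varrho_j$ and $v_j$ are continuous on it. We claim that at every point of $\Omega$ there is a channel $j$ for which $v_j$ and the projection of $b$ onto $\mathcal V_j$ are linearly independent.

Suppose first that all entries of $\omega$ are positive. By Lemma 2(b), the vectors $\omega\odot\nabla U_1^\Gamma$ and $\omega\odot\nabla U_2^\Gamma$ are independent. One of them is therefore independent of $b$. A nonzero $2\times2$ minor of that vector and $b$ gives the channel.

Otherwise, the point is a limit along a sequence with $\|z\|\to\infty$. Pass to a subsequence on which one coordinate $l$ maximizes $|z_l|$. This coordinate minimizes $\omega_l$, so $\omega_l=0$ in the limit. Since $p$ is bounded, $|b_l|\ge(d+1)^{-1/2}$ in the limit. Choose $k$ with $\omega_k>0$. By Lemma 2(a), some $i\in\{1,2\}$ has $\partial_kU_i^\Gamma\ne0$. In the channel of agent $i$ with coordinates $k$ and $l$, the vector $v_j$ is a nonzero multiple of $e_k$, while $b_l\ne0$. This proves the claim.

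At every point of $\Omega$ there are thus a channel $j$ and a unit vector $c\in\mathcal V_j$ with $c^\top v_j>0$ and $c^\top b>0$. These conditions are open, so finitely many pairs $(j,c)$ suffice for all of $\Omega$. Let them define the sets $\mathcal C_j$, and put
$$I_j=\varrho_j\sum_{c\in\mathcal C_j}\chi(c^\top v_j)\,\chi(c^\top b)\,(c^\top v_j)(c^\top b)\ge0.$$
By compactness there is $c_0>0$ such that $\sum_jI_j\ge c_0$ whenever $\|z-p\|\ge r$.

*Step 2: a Lyapunov function.* For a constant $A$ to be chosen, let
$$W=\langle p-z\rangle+A\sum_j(1-\bar m_j)_+.$$
The first term has derivative $b^\top(\dot p-\dot z)$. Call a channel *unsettled* if $\bar m_j<1$. By (10), a settled channel contributes exactly $I_j$ to $b^\top\dot z$. An unsettled channel contributes at least $I_j-C_0\|v_j\|$, where $C_0=\varrho_{\max}\max_j|\mathcal C_j|$. Also $v_j^\top n_j^\star\ge\|v_j\|^2$, because $0\le\omega_k\le1$. With (11) and (15), we obtain for a.e. large $\tau$
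$$\dot W\le-\sum_jI_j+\sum_{j\text{ unsettled}}\big(C_0\|v_j\|-A\varrho_{\min}\|v_j\|^2\big)+O(\Lambda^{-1})+O((1+A)\delta).\tag{16}$$

Choose $A$ so large that $C_0s-A\varrho_{\min}s^2$ is at most $c_0/(2|\mathcal J|)$ for all $s\ge0$, and at most $-c_0$ for all $s\ge\omega_{\min}$. Then take $\Lambda$ large and $\delta$ small, so that the last two terms of (16) total at most $c_0/4$.

Suppose $W>\sqrt{1+r^2}$. If $\|z-p\|\ge r$, then $\dot W\le-c_0+c_0/2+c_0/4$. If $\|z-p\|<r$, then some channel is unsettled. In this case $z\in Z$, so $\|v_j\|\ge\omega_{\min}$ for all $j$, and $\dot W\le-c_0+c_0/4$. In both cases $\dot W\le-c_0/4$.

It follows that $W\le\sqrt{1+r^2}$ from some time on, and hence $\|z-p\|\le r$. Then $z\in Z$ and $v_1^\top n_1^\star\in[\omega_{\min},1]$. For small $\delta$, equation (11) gives the bounds on $\dot{\bar m}_1$. ∎

So $m_1$ eventually acts as a clock, and $z$ follows the probing signal around $\bar p$. The last lemma shows that arbitrarily small probes distinguish games with different targets. Define the mismatch
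$$\Delta(\Gamma,\Gamma',z)=\|g^\Gamma(z)\|-\frac{g^{\Gamma'}(z)^\top g^\Gamma(z)}{\|g^{\Gamma'}(z)\|}.$$
It is continuous and nonnegative. It vanishes exactly when $g^{\Gamma'}(z)$ is a positive multiple of $g^\Gamma(z)$.

**Lemma 6 (Identification).** For every $r_0\in(0,1]$ there are a probing signal with $\|q\|\le r_0$ and a constant $c_2>0$ such that
$$\int_0^1\Delta\big(\Gamma,\Gamma',\bar z+q(s)\big)\,ds\ge c_2$$
for all $\bar z\in Q$ and all $\Gamma,\Gamma'\in K$ with $z^\star(\Gamma)\ne z^\star(\Gamma')$.

*Proof.* Suppose that $\Delta(\Gamma,\Gamma',\cdot)$ vanishes on an open ball. The entries of $\omega$ are positive, so on some open ball in the cube we have
$$\nabla U_i^{\Gamma'}=\varphi\,\nabla U_i^\Gamma\quad\text{for all }i\in\mathcal N,$$
with one smooth function $\varphi>0$. Symmetry of the Hessians gives $\partial_k\varphi\,\partial_lU_i^\Gamma=\partial_l\varphi\,\partial_kU_i^\Gamma$ for all $k,l$. Thus $\nabla\varphi$ is parallel to both $\nabla U_1^\Gamma$ and $\nabla U_2^\Gamma$. By Lemma 2(b), $\varphi$ is constant.

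The submersion $\Psi$ is an open map. Hence each $u_i^{\Gamma'}-\varphi u_i^\Gamma$ is constant on an open set of logits. By analyticity and continuity, it is constant on all profiles. The games are therefore equivalent, and $z^\star(\Gamma)=z^\star(\Gamma')$.

Consequently, every triple $(\Gamma,\Gamma',\bar z)$ in the statement has an offset $w$ with $\|w\|<r_0$ and $\Delta(\Gamma,\Gamma',\bar z+w)>0$. These triples form a compact set, because $z^\star$ is continuous with finite range. So finitely many offsets suffice. Let $q$ be a smooth loop through all of them in the ball of radius $r_0$. The integral is then positive and continuous on a compact set. ∎

## V. Conclusions

We showed that the policy class alone can direct networked policy gradient play to any prescribed solution concept, up to an arbitrarily small error and an arbitrarily small set of games. The guarantee is almost sure, holds from every initialization, and covers optimal mixed equilibria of general-sum Markov games. It comes from coupling together with disagreement between the agents, and it fails if either is absent. We do not know whether one finite-dimensional class can give exact convergence in almost every game. It also remains open whether efficiently computable targets can be implemented with polynomially many parameters and samples.

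## Appendix

### A. Proof of Lemma 1

The estimate $\hat R_i$ and the softmax scores are bounded, so $\hat g_{i,t}$ is bounded. The played profile is $\Pi(\tilde x_t)$, where agent $n$'s block of $\tilde x_t$ is taken from $X(\hat\theta^n_t)$. Both $\tilde x_t$ and $X(\hat\theta^i_t)$ are within $O(E_t)$ of $X(\theta_t)$. This proves the bound on $\Pi_t$.

The state $s_{\mathcal T_1}$ has the discounted visitation distribution of $\Pi_t$. Given $(s_{\mathcal T_1},a_{\mathcal T_1})$, the mean of $\hat R_i$ is the $Q$-function, minus a state-dependent baseline for the other two estimators. By the policy gradient theorem, (3) would have mean $\nabla u_i^\Gamma(\tilde x_t)$ if its scores were evaluated at $\tilde x_t$. The scores and $\nabla u_i^\Gamma$ are Lipschitz, which gives the bias bound.

Fix $j$. By (4), the errors $\hat\theta^i_{j,t}-\theta_{j,t}$ for $i\ne j$ are multiplied at each iteration by a substochastic matrix, and then shifted by $\theta_{j,t}-\theta_{j,t+1}=O(\alpha_t)$. In every window of $T_{\mathcal G}$ iterations, information from $j$ reaches a new agent, until all are reached. So any product of $(N-1)T_{\mathcal G}$ consecutive matrices has row sums at most $1-w_{\min}^{(N-1)T_{\mathcal G}}$. Unrolling the recursion gives the bound on $E_t$. ∎

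### B. Proof of Lemma 2

*The curve.* Choose finitely many logit vectors whose profiles are $\epsilon/4$-dense among all profiles. Let $\zeta_0:\mathbb R\to\mathbb R^d$ be a smooth curve that visits them at times $t_1,\dots,t_n\in(-1,1)$. The set
$$\{ce_k-\zeta_0'(t):c,t\in\mathbb R,\ 1\le k\le d\}$$
is null, since $d\ge3$. Take a small vector $w$ outside it and let $\zeta(t)=\zeta_0(t)+tw$. Then $\zeta'(t)$ is never a multiple of a coordinate vector, and the profiles $\Pi(\zeta(t_m))$ are $\epsilon/2$-dense.

*Perturbations move the gradients freely.* For fixed $\Gamma$ and $x$, the affine map
$$\mathcal L\ni f\mapsto\big(\nabla u_1^{\Gamma+f}(x),\nabla u_2^{\Gamma+f}(x)\big)\in\mathbb R^{2d}\tag{17}$$
is onto. To see this, take each $f_{i,n}(s,\cdot)$ with mean zero under $\pi_{n,x}(\cdot\mid s)$. Under $\Pi(x)$, the added reward has value zero at every state, and its $Q$-function is the added reward itself. By the policy gradient theorem, it changes the derivative of $u_i$ in the logit of $(n,s,a_n)$ by
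$$\Big(\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s)\Big)\,\pi_{n,x}(a_n\mid s)\,f_{i,n}(s,a_n).$$
The first factor is at least $\rho(s)>0$. The values of $f_{i,n}$ at the non-reference actions can be chosen freely. This proves surjectivity.

*The curve avoids degeneracies.* Call $(t,x)$ *bad* for $\Gamma$ in either of two cases:

- two of the $2(d+1)$ numbers $\zeta'(t)^\top\nabla u_i^\Gamma(x)$ and $\partial_ku_i^\Gamma(x)$, for $i\in\{1,2\}$ and $1\le k\le d$, vanish;
- $\nabla u_1^\Gamma(x)$ and $\nabla u_2^\Gamma(x)$ are linearly dependent.

The set of bad triples $(\Gamma,t,x)$ is closed. By the choice of $\zeta$, any two of the listed numbers are independent linear functionals of the pair of gradients. The $d\times2$ matrices of rank one and of rank zero form manifolds of codimensions $d-1\ge2$ and $2d$.

Fix $\Gamma$. By the surjectivity of (17), the set of $(t,f)\in\mathbb R\times\mathcal L$ for which $(t,\zeta(t))$ is bad for $\Gamma+f$ is a finite union of submanifolds of codimension at least two. Each has dimension less than $\dim\mathcal L$, so its projection to $\mathcal L$ is null. Since $\mu$ is diffuse, $\mu$-almost every game has no bad pair $(t,\zeta(t))$ with $|t|\le1$.

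*The tube.* For $\eta>0$, let $\Psi(\xi)=\zeta(\xi_0)+\eta(\xi_1,\dots,\xi_d)$. This is a submersion, and
$$\nabla U_i^\Gamma(\xi)=\big(\zeta'(\xi_0)^\top\nabla u_i^\Gamma,\ \eta\nabla u_i^\Gamma\big),$$
with the gradients on the right evaluated at $\Psi(\xi)$. By compactness, $\mu$-almost every game has no bad pair $(\xi_0,\Psi(\xi))$ with $\xi\in[-1,1]^{d+1}$ once $\eta$ is small enough. Fix $\eta$ so that the open set $O$ of games with this property has $\mu(O)>1-\epsilon$. Properties (a) and (b) hold on $O$.

*The target.* Let $m(\Gamma)$ be the first index $m$ with $\|\Pi(\zeta(t_m))-T(\Gamma)\|_\infty\le\epsilon/2$. Set $z^\star(\Gamma)=(\operatorname{artanh}t_{m(\Gamma)},0,\dots,0)$. This map is Borel and satisfies (c). By inner regularity, we can choose a compact subset of each of its finitely many level sets in $O$ so that their union $K$ has $\mu(K)\ge1-\epsilon$. These compact sets are disjoint, so $z^\star$ is continuous on $K$. ∎

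### C. Proof of Lemma 3

Put $\beta_k=\sqrt{1-h_k^2}$. These functions are regular, with values in a compact subinterval of $(0,1)$. Define
$$H(\beta,s)=\int_0^s\Big(\frac{\sqrt{1-\beta^2}}{1-\beta\cos s'}-1\Big)ds'.$$
Since $\int_0^{2\pi}(1-\beta\cos s)^{-1}ds=2\pi/\sqrt{1-\beta^2}$, the function $H$ is $2\pi$-periodic in $s$. Hence $H$ and each of its derivatives are bounded for the relevant values of $\beta$.

For a wavelength $\nu\in(0,1)$, define two regular maps of $\mathbb R^M$ by
$$\kappa_k(\theta)=\theta_k-\nu\beta_k(\theta)\sin(\theta_k/\nu),\qquad\phi_k(\theta)=\theta_k+\nu H\big(\beta_k(\theta),\theta_k/\nu\big).$$
The policy class is $X=Y\circ\kappa$. The map $\phi$ is used only in the analysis, where it removes the oscillation from the drift. In this proof, constants in $O(\nu)$ depend only on $Y$, $\lambda$, the gates and $K$.

*The drift.* Let $J_k=1-\beta_k\cos(\theta_k/\nu)$, which is bounded away from zero. Both $\kappa(\theta)$ and $\phi(\theta)$ equal $\theta+O(\nu)$, and
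$$D\kappa=\operatorname{diag}(J_k)+O(\nu),\qquad D\phi=\operatorname{diag}(h_k/J_k)+O(\nu).$$
By (5), $\log\lambda$ is Lipschitz, so the values of $\lambda$ at points a bounded distance apart are comparable. It follows that $\|DX\|+\|D^2X\|\le C_\nu\lambda$ for a constant $C_\nu$. In particular, $X$ is regular.

Let $f_k=\partial_k(u^\Gamma_{i(k)}\circ X)$. The first two derivatives of $u_i^\Gamma\circ Y$ are $O(\lambda)$. The chain rule therefore gives
$$f_k(\theta)=J_k\,\partial_k\big(u^\Gamma_{i(k)}\circ Y\big)(\theta)+O(\nu\lambda(\theta)).$$
Multiplying by $D\phi$ cancels $J_k$:
$$\frac2\lambda\,D\phi\,f=F^\Gamma+O(\nu).\tag{18}$$
The field $F^\Gamma$ does not depend on $\nu$. By (5), it is bounded and Lipschitz, uniformly over $K$.

*The iterates.* Fix $\Gamma\in K$ and a run. Let $\tilde\alpha_t=\alpha_t\lambda(\theta_t)/2$ and write $\theta_{t+1}=\theta_t+\tilde\alpha_tG_t$. Lemma 1 and the bound on $DX$ and $D^2X$ show that $G_t$ is bounded by a deterministic constant, and that
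$$\mathbb E[G_t\mid\mathcal F_t]=\frac{2f(\theta_t)}{\lambda(\theta_t)}+o(1)\qquad\text{as }t\to\infty.$$

We have $\sum_t\tilde\alpha_t=\infty$. Otherwise $\theta_t$ would converge, so $\lambda(\theta_t)$ would be bounded below, which contradicts $\sum_t\alpha_t=\infty$. Set $\tau_t=\sum_{k<t}\tilde\alpha_k$.

Taylor's formula and (18) give
$$\phi(\theta_{t+1})-\phi(\theta_t)=\tilde\alpha_t\big(F^\Gamma(\theta_t)+O(\nu)+o(1)+\eta_t\big),$$
where $\eta_t=D\phi(\theta_t)(G_t-\mathbb E[G_t\mid\mathcal F_t])$ is a bounded martingale difference. The step $\tilde\alpha_t$ is $\mathcal F_t$-measurable and at most a constant times $\alpha_t$. Hence the martingale $\sum_t\tilde\alpha_t\eta_t$ is bounded in $L^2$ and converges almost surely.

On this event, let $y$ be the piecewise linear curve with
$$y(\tau_t)=\phi(\theta_t)+\sum_{k\ge t}\tilde\alpha_k\eta_k.$$
On $(\tau_t,\tau_{t+1})$ we have $\dot y=F^\Gamma(\theta_t)+O(\nu)+o(1)$ and $y=\theta_t+O(\nu)+o(1)$. Since $F^\Gamma$ and $Y$ are Lipschitz, both errors in the statement are $O(\nu)+o(1)$. Choose $\nu$ so that the $O(\nu)$ terms are at most $\delta_0/2$. This choice does not depend on the run or on $\Gamma\in K$. ∎

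### D. Proof of Theorem 1

Take $\Psi$, $K$ and $z^\star$ from Lemma 2. Choose the design data in the following order.

1. Choose $r_0\in(0,1]$ so that moving $z$ by at most $2r_0$ changes $\Pi(\Psi(\tanh z))$ by at most $\epsilon/4$.

2. Take $q$ and $c_2$ from Lemma 6, and set $c_3=c_1c_2/(4C_1)$.

3. Choose $r\in(0,r_0]$ so that $|\Delta(\Gamma,\Gamma',z)-\Delta(\Gamma,\Gamma',z')|\le c_3$ for all $\Gamma,\Gamma'\in K$ and all $z,z'\in Z$ with $\|z-z'\|\le2r$.

4. Choose reference games so that every $\Gamma\in K$ has an index $a^\star$ with $z^\star(\Gamma^{a^\star})=z^\star(\Gamma)$ and $\Delta(\Gamma,\Gamma^{a^\star},\cdot)\le c_3$ on $Z$. A sufficiently fine finite net of $K$ has this property.

5. Take the sets $\mathcal C_j$ from Lemma 5.

6. Take $\Lambda$ large enough for Lemma 5, and so large that $\bar p$ moves by at most $r$ in time $\Lambda/c_1$. This is possible by (15).

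7. Take $\delta$ small enough for Lemmas 4 and 5. Require also that the error in (12) is at most $c_3/2$, and that the last error in Lemma 4 changes the profile by at most $\epsilon/4$.

Let $X$ be the resulting class. Fix $\Gamma\in K$ and a run, and work on the almost sure event of Lemma 4. Consider times late enough for Lemma 5 to apply, so that $z\in Z$.

Let $a$ be any index with $z^\star(\Gamma^a)\ne z^\star(\Gamma)$. By (12),
$$\frac d{d\tau}(\ell_{a^\star}-\ell_a)\ge\Delta(\Gamma,\Gamma^a,z)-\Delta(\Gamma,\Gamma^{a^\star},z)-c_3\ge\Delta(\Gamma,\Gamma^a,z)-2c_3.\tag{19}$$

Divide time into consecutive intervals on each of which $\bar m_1$ increases by $\Lambda$. Each has length at most $\Lambda/c_1$. Consider one of them, and let $\bar z\in Q$ be the value of $\bar p$ at its start. Throughout the interval, $z$ is within $2r$ of $\bar z+q(m_1/\Lambda)\in Z$. The variable $m_1/\Lambda$ moves monotonically across an interval of length one, at speed at most $C_1/\Lambda$. Lemma 6 therefore gives
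$$\int\Delta\big(\Gamma,\Gamma^a,\bar z+q(m_1/\Lambda)\big)\,d\tau\ge\frac{\Lambda c_2}{C_1}.$$
By (19) and the choice of $r$, the difference $\ell_{a^\star}-\ell_a$ increases over the interval by at least
$$\frac{\Lambda c_2}{C_1}-\frac{3c_3\Lambda}{c_1}=\frac{\Lambda c_2}{4C_1}>0.$$
Its derivative is bounded and the intervals have bounded length, so $\ell_{a^\star}-\ell_a\to\infty$.

Thus the weight in (8) of every reference game with a wrong target tends to zero, and $\bar p\to z^\star(\Gamma)$. By Lemma 5,
$$\limsup_{\tau\to\infty}\|z-z^\star(\Gamma)\|\le r+r_0\le2r_0.$$
Combining this with Lemma 1, the last claim of Lemma 4 and Lemma 2(c), we conclude that
$$\limsup_{t\to\infty}\|\Pi_t-T(\Gamma)\|_\infty\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2=\epsilon.\qquad∎$$

### E. Proof of Corollary 1

Let $T(\Gamma)$ be the lexicographically smallest element of the nonempty compact set of welfare-maximizing Nash equilibria. Equivalent games have the same such set. The utilities are rational, so the graph of $T$ is semialgebraic by the Tarski–Seidenberg theorem. Hence $T$ is Borel and is a target.

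Let $\mu$ have standard Gaussian rewards and an independent, uniformly distributed transition kernel. It is diffuse and has the same null sets as Lebesgue measure on games. Apply Theorem 1 with $\epsilon=2^{-n}$ to obtain $X^n$ and $K_n$. By the Borel–Cantelli lemma, almost every game lies in $K_n$ for all large $n$. The last claim holds because the Nash gap and the welfare are Lipschitz in the profile. ∎

### F. Proof of Proposition 1

Label the actions $0$ and $1$. Let $p_i(\theta)$ be the probability that agent $i$ plays $1$ under $\Pi(X(\theta))$. Suppose that $X$ $\epsilon$-implements $T$ in case (i) or (ii).

Under either prior, action $0$ is strictly dominant for all agents with positive probability, and so is action $1$. For small $\epsilon$, the class must succeed in games of both kinds. It therefore has parameters at which $p$ is within $2\epsilon$ of $\mathbf 0$, and parameters at which $p$ is within $2\epsilon$ of $\mathbf 1$.

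Let $O$ be a small bounded neighborhood of the game in which all agents receive $1$ if their actions coincide and $0$ otherwise. For games in $O$, all derivatives $\partial u_i/\partial p_n$ are negative and bounded away from zero on $[0,1/4]^N$. The symmetric statement holds near $\mathbf 1$. For small $\epsilon$, the class succeeds in some $\Gamma\in O$ in the support of the prior. By symmetry, we may assume that $T(\Gamma)$ is at distance at least $1/2$ from $\mathbf 0$.

Start a run with exact beliefs and $\|p\|_\infty\le2\epsilon$. In case (i), let $W=\sum_ip_i$. In case (ii), let $W=u(\mathbf 0)-u(p)$, where $u$ is the common utility. On $[0,1/4]^N$, the function $W$ lies between two positive multiples of $\|p\|_\infty$, with constants independent of the class. Its derivative along exact gradient play is
$$\sum_i\|\nabla_{\theta_i}p_i\|^2\,\frac{\partial u_i}{\partial p_i}\le0\quad\text{in case (i)},\qquad-\|\nabla_\theta(u\circ X)\|^2\le0\quad\text{in case (ii)}.$$

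By Lemma 1, the conditional expected increment of $W$ on this cube is at most $O(\alpha_t^2+\alpha_tE_t)$. Since $E_0=0$, Young's inequality gives $\sum_tE_t^2=O(\sum_t\alpha_t^2)$.

Stop the run when $\|p\|_\infty$ first exceeds $1/8$. For small step sizes it is then still in the cube. Markov's inequality bounds the probability of ever stopping by $C\epsilon+C_X\sum_t\alpha_t^2$, where $C$ does not depend on the class. For $\epsilon<1/(2C)$ and sufficiently small step sizes, this is less than one. So, with positive probability, $p(\theta_t)$ stays at distance at least $3/8$ from $T(\Gamma)$ forever. By Lemma 1, this contradicts implementation when $\epsilon<3/8$. ∎
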